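\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{An Averaging Estimate with It\^o Factors: Degenerate Backward Stochastic Partial Differential Equations and the Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study controlled diffusions with bounded coefficients and possibly degenerate noise. The uncontrolled parts of the drift and of the running cost are merely measurable in a group of variables on which the noise is nondegenerate. They are Lipschitz in the other variables and in an arbitrary It\^o process with bounded coefficients. Our main result is an averaging estimate of Davie's type in this setting, with no logarithmic loss and no Malliavin regularity. Its proof uses an entropy regularized by optimal transport. The estimate implies that the Feynman--Kac solution of the degenerate backward stochastic partial differential equation (BSPDE) for the cost of a fixed control is Lipschitz. If the Lipschitz assumptions are strengthened to $C^1$ assumptions, this solution is $C^1$ and the BSPDE form of the maximum principle holds, although the usual adjoint equation cannot be written down. Finally, we consider the forward-backward system of Alia and Alia with bounded deterministic $C^1$ coefficients, elliptic diffusion and smooth terminal datum. A Feynman--Kac solution exists. It is unique if the derivatives in the coupling variable are Lipschitz in that variable, and H\"older continuity does not suffice.
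\end{abstract}

\textbf{Key words}: Stochastic maximum principle, degenerate backward stochastic partial differential equation, regularization by noise, random coefficients, optimal transport.

\section{Introduction}

We consider a state governed by the controlled equation
\begin{equation}\label{state}
dX(t)=b(t,X(t),u(t))\,dt+\sigma(t,X(t))\,dW(t),\qquad X(0)=x_0\in\R^n,
\end{equation}
and the problem of minimizing
\begin{equation}\label{cost}
\mathbf J(u)=\E\Big[\int_0^Tf(t,X(t),u(t))\,dt+h(X(T))\Big]+G(\E[X(T)]).
\end{equation}
Here $W$ is a $d$-dimensional Brownian motion, $b,\sigma,f,h$ may be random, and the control takes values in a separable metric space $U$.

The classical maximum principle \cite{Ben} describes an optimal pair $(\bar u,\bar X)$ through an adjoint equation whose coefficients include $b_x$ and $f_x$. Following an idea of Peng \cite{Peng}, Alia and Alia \cite{AA} replaced it by the BSPDE
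\begin{equation}\label{bspde}
\left\{\begin{aligned}
d\bar\theta&=-\Big\{\langle\bar\theta_x,b(t,x,\bar u(t))\rangle+\tfrac12\tr[\sigma\sigma^\top\bar\theta_{xx}]+\tr[\bar\psi_x\sigma]+f(t,x,\bar u(t))\Big\}dt+\bar\psi^\top dW,\\
\bar\theta(T,x)&=h(x).
\end{aligned}\right.
\end{equation}
Let $\bar g^i$ solve the same equation with $f=0$ and $h=x_i$. They proved that $\bar u(t)$ minimizes $\langle b(t,\bar X(t),\cdot),\bar p(t)\rangle+f(t,\bar X(t),\cdot)$, where
\begin{equation}\label{pbar}
\bar p(t)=\bar\theta_x(t,\bar X(t))+\sum_{i=1}^nG_{x_i}(\E[\bar X(T)])\,\bar g^i_x(t,\bar X(t)).
\end{equation}
Their coefficients have more than $2+n/2$ derivatives in $x$, and they single this out as the drawback of the method. The recent extension to jump diffusions by Ma, Meng and Tang \cite{MMT} asks for still more derivatives.

Yet no derivative of $b$ or $f$ appears in (\ref{bspde}) or (\ref{pbar}). This form of the principle should therefore reach further than the classical one, provided the noise creates $\bar\theta_x$ when $b_x$ and $f_x$ do not exist. The obstacle is that (\ref{bspde}) is degenerate even when $\sigma$ is the identity. For example, if $b=h=0$ and $f=\varphi(x-W(t))$, then $\bar\theta=(T-t)\varphi(x-W(t))$, and nothing is smoothed. In \cite[Section 7]{AA} a smoothing effect is derived from an ellipticity assumption in doubled variables. As we observe in Section \ref{s7}, that assumption is never satisfied.

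For deterministic coefficients and nondegenerate noise the phenomenon is well understood. Equations with bounded measurable drift were solved by Zvonkin \cite{Zv} and Veretennikov \cite{V1}. For additive noise, the basic averaging estimate is due to Davie \cite{Da}, Sobolev flows were constructed by Mohammed, Nilssen and Proske \cite{MNP}, and a maximum principle was obtained by Menoukeu-Pamen and Tangpi \cite{MT}. For degenerate noise, Veretennikov \cite{V2} requires additional smoothness in the degenerate directions. Leobacher and Sz\"olgyenyi \cite{LS} treat a smooth jump across a smooth hypersurface, and the maximum principle of \cite{BDM} concerns Lipschitz coefficients. For random coefficients, Duboscq and R\'eveillac \cite{DR} and Zhao \cite{Zh} obtain regularity of BSPDEs under ellipticity and Malliavin differentiability. In \cite[Example 2]{Zh} the drift is H\"older continuous in $x$ and depends on a stochastic integral with a Malliavin differentiable integrand.

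Our purpose is to treat measurability, degeneracy and randomness together. We take
\begin{equation}\label{structure}
b(t,x,u)=b_0(t,\Phi(x),x,\xi(t))+b_1(t,x,u),
\end{equation}
and similarly for $f$. All coefficients are bounded, $\xi$ is any It\^o process with bounded coefficients, and only the process $\Phi(X)$ has to be nondegenerate. Its diffusion matrix is a Lipschitz function of $(X,\xi)$. The function $b_0(t,v,x,\xi)$ is \emph{measurable} in $v$ and Lipschitz in $(x,\xi)$, while $b_1$ and $\sigma$ are Lipschitz in $x$. In its simplest case, our main estimate (Theorem \ref{main}) reads
\begin{equation}\label{davie}
\E\exp\Big|\int_0^T\partial_{v_i}F(t,W(t),\xi(t))\,dt\Big|\le C .
\end{equation}
Here $C$ depends on the smooth function $F(t,v,\xi)$ only through its supremum and its Lipschitz constant in $\xi$. Without $\xi$, this is Davie's estimate. From the general version we deduce that $\bar\theta$ and $\bar g^i$ are Lipschitz (Theorem \ref{grad}). When the Lipschitz assumptions are replaced by $C^1$ assumptions, we obtain the maximum principle of \cite{AA}, still with no regularity in $v$ (Theorem \ref{smp}).

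Estimate (\ref{davie}) is a borderline case. If one freezes $\xi$ on dyadic time scales, as in stochastic sewing \cite{Le,ABLM}, each scale is bounded by a constant, and a logarithm is lost. Such a loss is compatible with uniqueness for a forward equation, but it gives no gradient bound. We work instead with the joint law of the nondegenerate variable and the factor. We regularize its entropy by one step of the Jordan--Kinderlehrer--Otto scheme \cite{JKO}, in the factor variable only. The dissipation of this functional controls how the conditional law of the factor moves with the nondegenerate variable, and this allows an integration by parts. Entropy dissipation is a classical source of Fisher information bounds for diffusions \cite{Fo}, and our use of the Hessian of the transport potential resembles Fathi's construction of Stein kernels \cite{Fa}. To our knowledge the resulting estimate is new.

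In the last part we return to the forward-backward system of \cite[Section 7]{AA}. We take bounded $C^1$ coefficients, a smooth terminal datum and the usual ellipticity condition. The generator of the associated backward equation is then merely continuous, so the uniqueness theorems of \cite{MPY,De} do not apply. We prove existence in the Feynman--Kac sense. Our estimate gives uniqueness under $C^{1,1}$ regularity in the coupling variable, and we show that $C^{1,\gamma}$ is insufficient for every $\gamma<1$ (Theorem \ref{fb}).

Section \ref{s2} collects notation and known results, and Section \ref{s3} formulates the problem. Section \ref{s4} states the main results. The averaging estimate is proved in Section \ref{s5}, and its consequences for control in Section \ref{s6}, which ends with examples. Section \ref{s7} treats the forward-backward system.

\section{Preliminaries}\label{s2}

\subsection{Notations}

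We work on a filtered probability space $(\Omega,\F,(\F_t)_{t\le T},\PP)$ with the usual conditions, and write $\E_t=\E[\,\cdot\mid\F_t]$. In Lemma \ref{krylov}, Theorem \ref{main}, Corollary \ref{lin} and Section \ref{s5}, the filtration is any one for which $W$ is a Brownian motion. Elsewhere it is generated by $W$. Matrices carry the Hilbert--Schmidt norm, $\sigma^j$ is the $j$-th column of $\sigma$, and divergences of matrices are taken row by row. ``Periodic'' means $1$-periodic in each space coordinate. The constant $K\ge1$ bounds the data, and $C$ may change from line to line.

For $\varphi:[0,T]\times\R^k\to\R$ we use the uniformly local norms
\[
\|\varphi\|_r=\sup_{a\in\R^k}\|\varphi\|_{L^r((0,T)\times B_1(a))},\qquad\text{and we fix }\ \nu=4k+4 .
\]
A deterministic Borel function $F(t,v,y)$ on $[0,T]\times\R^k\times\R^m$ is called \emph{regular} if it is bounded and uniformly Lipschitz in $(v,y)$, and $F_v$ exists and is continuous in $(v,y)$. We put
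\[
\kappa_F(t,v)=\sup_y|F(t,v,y)|+\operatorname{Lip}F(t,v,\cdot),\qquad [F]=\|\kappa_F\|_\nu .
\]
Regularity is only a qualitative assumption. Our constants depend on $F$ through $[F]$, which involves no derivative in $v$.

\subsection{Krylov's estimate and a Monge--Amp\`ere equation}

\begin{lemma}[Krylov]\label{krylov}
Let $dV=\alpha\,dt+\varsigma\,dW$ in $\R^k$, with progressively measurable coefficients such that $|\alpha|,|\varsigma|\le K$ and $\varsigma\varsigma^\top\ge K^{-1}I$. Then, for every Borel $\varphi\ge0$,
\[
\E_s\int_s^T\varphi(t,V(t))\,dt\le C(K,T,k)\,\|\varphi\|_{k+1}.
\]
\end{lemma}

This is the estimate of \cite[Section 2.2]{Kr1}, applied between successive exits from unit balls. The expected number of these exits is bounded.

We also use periodic optimal transport \cite{CE}, with Caffarelli's regularity theory \cite{Ca}. Let $\mu,\rho$ be positive H\"older continuous probability densities on the torus $\mathbb T^m$. Then there is a periodic $\phi$, unique up to a constant, such that $\frac12|z|^2+\phi$ is convex and $z+\phi_z$ pushes $\mu$ to $\rho$. Moreover $\phi\in C^{2,\gamma}$ for some $\gamma>0$, and $\rho(z+\phi_z)\det(I+\phi_{zz})=\mu$. The following standard consequence describes one step of the scheme of \cite{JKO}.

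\begin{lemma}\label{MA}
Let $\rho$ be smooth, positive and periodic on $\R^m$. There is a unique smooth periodic $\phi$ such that
\begin{equation}\label{ma}
I+\phi_{zz}>0,\qquad \rho(z+\phi_z)\det(I+\phi_{zz})=e^{\phi}.
\end{equation}
It satisfies $|\phi_z|\le\sqrt m$. Suppose that $\rho=\rho(t,v,y)$ is smooth in $(v,y)$, and that $\rho$ and all these derivatives are jointly continuous. Then the same holds for $\phi(t,v,z)$.
\end{lemma}

\begin{proof}
Multiplying $\rho$ by a constant adds a constant to $\phi$, so assume $\int\rho=1$. A periodic $\phi$ with $\frac12|z|^2+\phi$ convex satisfies $|\phi_{z_i}|\le1$. Those with mean zero therefore form a compact convex subset of $C(\mathbb T^m)$. Map such a $\phi$ to the mean zero potential transporting $e^\phi/\int e^\phi$ to $\rho$. This map is continuous, because potentials are unique and gradients of converging convex functions converge almost everywhere. It has a fixed point by Schauder's theorem. After the addition of a constant, the fixed point solves (\ref{ma}), and it is smooth by elliptic bootstrapping.

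If $\phi^1,\phi^2$ are two solutions, (\ref{ma}) gives $\phi^1\le\phi^2$ at a maximum point of $\phi^1-\phi^2$. This proves uniqueness. The linearization of the logarithm of (\ref{ma}) is
\[
\varphi\mapsto\tr[(I+\phi_{zz})^{-1}\varphi_{zz}]+\langle(\log\rho)_y(z+\phi_z),\varphi_z\rangle-\varphi .
\]
It is invertible from $C^{j+2,\gamma}(\mathbb T^m)$ to $C^{j,\gamma}(\mathbb T^m)$ for every $j$. The implicit function theorem gives the last assertion.
\end{proof}

\subsection{Linear backward stochastic partial differential equations}

Fix a control $\bar u$, and suppose that (\ref{state}) has a unique solution $X^{t,x}$ from every $(t,x)$. The \emph{Feynman--Kac solution} of (\ref{bspde}) is
\begin{equation}\label{fk}
\bar\theta(t,x)=\E_t\Big[\int_t^Tf(s,X^{t,x}(s),\bar u(s))\,ds+h(X^{t,x}(T))\Big].
\end{equation}
If $b,\sigma,f,h$ and all their $x$-derivatives are bounded, then (\ref{bspde}) has a classical solution, whose first component is (\ref{fk}); see \cite{Ta} and \cite[Theorems 2.1 and 2.2]{AA}.

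An adapted pair with $\bar\theta,\bar\theta_x,\bar\psi\in L^2(\Omega\times(0,T)\times B_R)$ for all $R$ is a \emph{weak solution} if, for every $\varphi\in C_c^\infty(\R^n)$ and every $t$, almost surely,
\begin{equation}\label{weak}
\begin{aligned}
\int(\bar\theta(t)-h)\varphi\,dx=&\int_t^T\!\!\int\Big\{(\langle\bar\theta_x,b\rangle+f)\varphi-\tfrac12\langle\bar\theta_x,\dv(\varphi\sigma\sigma^\top)\rangle-\sum_j\bar\psi^j\dv(\varphi\sigma^j)\Big\}dx\,ds\\
&-\sum_j\int_t^T\!\!\int\bar\psi^j\varphi\,dx\,dW_j .
\end{aligned}
\end{equation}

\section{Formulation of the problem}\label{s3}

Let $\mathcal U[0,T]$ be the set of progressively measurable $U$-valued processes. The drift is given by (\ref{structure}), and
\[
f(t,x,u)=f_0(t,\Phi(x),x,\xi(t))+f_1(t,x,u).
\]
The functions $b_0,f_0$ are deterministic and Borel. The fields $b_1,f_1,\sigma$ are progressively measurable, and $h$ is $\F_T$-measurable.

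\begin{enumerate}
\item[\textbf{(H1)}]
\begin{enumerate}
\item $\xi$ is a finite-dimensional It\^o process whose drift and diffusion coefficients are progressively measurable and bounded by $K$.
\item $b_0(t,v,x,\xi)$ and $f_0(t,v,x,\xi)$ are bounded by $K$ and $K$-Lipschitz in $(x,\xi)$.
\item $b_1,f_1,\sigma$ and $h(0)$ are bounded by $K$, and $b_1,f_1,\sigma,h$ are $K$-Lipschitz in $x$.
\item $\Phi\in C^2(\R^n;\R^k)$ with $|\Phi_x|,|\Phi_{xx}|\le K$, and $\Phi_x(x)\sigma(t,x)=\varsigma(t,x,\xi(t))$. The function $\varsigma$ is deterministic, Borel, bounded by $K$ and $K$-Lipschitz in $(x,\xi)$, and $\varsigma\varsigma^\top\ge K^{-1}I_k$.
\end{enumerate}
\item[\textbf{(H2)}] For each $(t,v)$, the functions $b_0,f_0$ are $C^1$ in $(x,\xi)$. The fields $b_1,f_1,\sigma,h$ are $C^1$ in $x$, and their derivatives are uniformly continuous in $x$, uniformly in the other variables. The fields $b_1,f_1$ are continuous in $u$, and $G\in C^1(\R^n)$.
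\end{enumerate}

Neither assumption requires any continuity in $v$. For elliptic noise one takes $\Phi(x)=x$. If the noise is nondegenerate on a group of coordinates, $\Phi$ is the projection on that group. The case $k=1$ allows discontinuities along the level sets of $\Phi$.

\paragraph{Problem (S).} \emph{Minimize (\ref{cost}) over $\mathcal U[0,T]$.}

\section{The averaging estimate and a necessary condition for optimality}\label{s4}

Consider continuous adapted processes $V$ in $\R^k$ and $Y$ in $\R^m$ such that
\begin{equation}\label{VY}
\left\{\begin{aligned}
dV&=\alpha(t)\,dt+\varsigma(t,Y)\,dW,\\
dY&=\{\beta(t)+(\dv_v\Gamma)(t,V,Y)\}\,dt+\eta(t)\,dW .
\end{aligned}\right.
\end{equation}
Here $\alpha,\beta,\eta$ are progressively measurable and $\Gamma$ takes values in $\R^{m\times k}$. We assume:
\begin{enumerate}
\item[\textbf{(A)}] $|\alpha|\le K$. The function $\varsigma$ is deterministic, Borel, bounded by $K$ and $K$-Lipschitz in $y$, and $\varsigma\varsigma^\top\ge K^{-1}I_k$.
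\end{enumerate}

\begin{theorem}[Averaging estimate]\label{main}
For every $\lambda>0$ there is $\delta>0$, depending only on $\lambda$, $K$ and the dimensions, with the following property. Assume \textbf{(A)}, and let $\Gamma$ be regular with $[\Gamma]\le K$. Suppose that, for some $t_0>0$,
\begin{equation}\label{small}
\E_s\int_s^{(s+t_0)\wedge T}(|\beta|+|\eta|^2)\,dt\le\delta\qquad\text{for all }s\in[0,T].
\end{equation}
Then
\[
\E\exp\Big(\lambda\sup_{t\le T}|Y(t)-Y(0)|\Big)\le C,
\]
where $C$ depends only on $\lambda,K,t_0,T$ and the dimensions.
\end{theorem}

Bounded $\beta$ and $\eta$ satisfy (\ref{small}) for small $t_0$. Taking $V=W$ and $Y=(\xi,\int_0^\cdot\partial_{v_i}F\,dt)$ gives (\ref{davie}). The theorem also lets the singular term act on the variables on which it depends. This yields the following bound.

\begin{corollary}\label{lin}
For every $p\ge1$ there is $\delta>0$, depending only on $p$, $K$ and the dimensions, with the following property. Let $(V,Y)$ satisfy (\ref{VY}) and \textbf{(A)} with $\Gamma=0$. Let $B^1,\dots,B^k$ be regular square-matrix functions with $[B^i]\le K$, and let $A^0,\dots,A^d$ be progressively measurable matrices. Suppose that (\ref{small}) holds with $|A^0|+\sum_{j\ge1}|A^j|^2$ added to the integrand. Then the solution of
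\begin{equation}\label{Lambda}
d\Lambda=\Big\{\sum_{i=1}^k\partial_{v_i}B^i(t,V,Y)+A^0\Big\}\Lambda\,dt+\sum_{j=1}^dA^j\Lambda\,dW_j,\qquad\Lambda(0)=I,
\end{equation}
satisfies $\E\sup_{t\le T}(|\Lambda|^p+|\Lambda^{-1}|^p)\le C$, where $C$ depends only on $p,K,t_0,T$ and the dimensions.
\end{corollary}

The constants do not depend on the probability space or on the initial law. We may therefore apply both results on $[t,T]$ under $\PP(\cdot\mid A)$, for any $A\in\F_t$ of positive probability. This gives the same bounds with $\E_t$ in place of $\E$.

\begin{theorem}[Gradient estimate]\label{grad}
Assume \textbf{(H1)}, and let $\bar u\in\mathcal U[0,T]$ be arbitrary.
\begin{enumerate}
\item[(i)] The state equation has a unique solution $X^{t,x}$ from every $(t,x)$. For every $p\ge2$,
\[
\E_t\sup_{t\le s\le T}|X^{t,x}(s)-X^{t,x'}(s)|^p\le C|x-x'|^p ,
\]
with $C$ depending only on $p,K,T$ and the dimensions. The Feynman--Kac solutions $\bar\theta,\bar g^i$ are Lipschitz in $x$, with a constant depending only on $K,T$ and the dimensions.
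\item[(ii)] If \textbf{(H2)} also holds, then for each $t$ the fields $\bar\theta(t,\cdot)$ and $\bar g^i(t,\cdot)$ are almost surely $C^1$. Each of $\bar\theta,\bar g^i$ is the first component of a weak solution of its BSPDE.
\end{enumerate}
\end{theorem}

\begin{theorem}[Stochastic maximum principle]\label{smp}
Assume \textbf{(H1)} and \textbf{(H2)}. Let $(\bar u,\bar X)$ be optimal for Problem (S), and define $\bar p$ by (\ref{pbar}). Then, for almost every $t$, almost surely, and for all $u\in U$,
\begin{equation}\label{min}
\langle b(t,\bar X(t),u)-b(t,\bar X(t),\bar u(t)),\bar p(t)\rangle+f(t,\bar X(t),u)-f(t,\bar X(t),\bar u(t))\ge0 .
\end{equation}
Moreover $\mathbf J(\bar u)=\bar\theta(0,x_0)+G(\bar g(0,x_0))$.
\end{theorem}

\begin{remark}
We compare Theorem \ref{smp} with the earlier principles.
\begin{enumerate}
\item[(i)] The conclusion is that of \cite[Theorem 4.2]{AA}. But $b$ and $f$ may now be discontinuous at every point, so that the coefficients of the classical adjoint equation do not exist.
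\item[(ii)] The control enters only through $b_1$ and $f_1$. We identify $\bar\theta$ by (\ref{fk}), and we make no claim of uniqueness among all weak solutions.
\end{enumerate}
\end{remark}

\section{A proof of Theorem \ref{main}}\label{s5}

The main step is a periodic estimate.

\begin{lemma}\label{torus}
There is $\ell\in(0,1]$, depending only on $K$ and the dimensions, with the following property. Let $(V,Y)$ satisfy (\ref{VY}) and \textbf{(A)} on $[0,t_1]$, where $t_1\le1$. Let $\Gamma$ and the $\R^k$-valued function $F$ be regular. Suppose that $\varsigma,\Gamma,F$ are periodic, that $\varsigma$ is $\ell$-Lipschitz in $y$, and that
\[
[\Gamma]+[F]+\E\int_0^{t_1}(|\beta|+|\eta|^2)\,dt\le L .
\]
Then, with $C$ depending only on $K,L$ and the dimensions,
\[
\Big|\E\int_0^{t_1}(\dv_vF)(t,V,Y)\,dt\Big|\le C\,t_1^{1/(2\nu)} .
\]
\end{lemma}

\begin{proof}
\emph{Step 1. The functional.} Let $\zeta$ be a standard Gaussian vector in $\R^{k+m}$, independent of everything else, and put $(\hat V,\hat Y)=(V,Y)+\ve\zeta$. No constant below depends on $\ve$. Let $\rho(t,v,y)$ be the density of $(\hat V(t),\hat Y(t))$ modulo $1$. It is positive and smooth in $(v,y)$, with jointly continuous derivatives.

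Apply Lemma \ref{MA} to $\rho(t,v,\cdot)$ for each $(t,v)$, and set
\[
S=z+\phi_z,\qquad M=S_z=I+\phi_{zz},\qquad N=S_v=\phi_{zv}\in\R^{m\times k}.
\]
The map $S(t,v,\cdot)$ is a diffeomorphism of $\R^m$ that commutes with integer translations. Define $\hat Z(t)$ by $S(t,\hat V,\hat Z)=\hat Y$. By (\ref{ma}), the pair $(\hat V(t),\hat Z(t))$ has density $e^{\phi(t)}$ on $\mathbb T^{k+m}$. Inside expectations, $\phi,M,N$ are evaluated at $(t,\hat V(t),\hat Z(t))$. Put
\[
w(t,v,y)=\min_{z\in\R^m}\Big\{\phi(t,v,z)+\tfrac12|y-z|^2\Big\},\qquad
\mathcal H(t)=\E\,w(t,\hat V(t),\hat Y(t)),\qquad\mathcal I(t)=\E|\phi_v|^2 .
\]
The minimum is attained exactly where $S=y$. Hence $\mathcal H=\int(\phi+\frac12|\phi_z|^2)e^\phi\,dv\,dz$. By Jensen's inequality,
\[
0\le\int\phi\,e^\phi\le\frac1{r-1}\log\int e^{r\phi}\qquad(r>1).
\]
Take $r$ close to $1$ and apply Sobolev's inequality to $e^{\phi/2}$. Since $|\phi_z|\le\sqrt m$, we obtain
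\begin{equation}\label{logsob}
0\le\mathcal H\le C\log(2+\mathcal I).
\end{equation}

\emph{Step 2. Its derivative.} Both $e^{\phi(s)}$ and $e^{\phi(t)}$ are probability densities, so $\int\phi(s)e^{\phi(t)}\le\int\phi(t)e^{\phi(t)}$. Choosing $z=\hat Z(t)$ in the definition of $w(s)$ therefore gives
\[
\E\,w(s,\hat V(t),\hat Y(t))\le\mathcal H(t)\qquad\text{for all }s,t .
\]
It follows that $\mathcal H(t)-\mathcal H(s)$ lies between the two values of
\[
\E\big[w(t',\hat V(t),\hat Y(t))-w(t',\hat V(s),\hat Y(s))\big]
\]
at $t'=s$ and $t'=t$. Apply It\^o's formula to these fixed functions and sum over fine partitions. As $t\mapsto w(t)$ is continuous in $C^2$, the function $\mathcal H$ is absolutely continuous, and
\begin{equation}\label{dH}
\mathcal H'=\E\Big[\tfrac12\tr[\Sigma\Sigma^\top D^2w]+\langle\alpha,\phi_v\rangle+\langle\beta+(\dv_v\Gamma)(t,V,Y),\phi_z\rangle\Big],\qquad
\Sigma=\begin{pmatrix}\varsigma(t,Y)\\ \eta\end{pmatrix}.
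\end{equation}
Here $D^2w$ is evaluated at $(t,\hat V,\hat Y)$, and we used $w_v=\phi_v$ and $w_y=y-z=\phi_z$.

Let $\hat\Sigma$ be $\Sigma$ with $\hat\varsigma=\varsigma(t,\hat Y)$ in place of $\varsigma(t,Y)$. As a function of $\zeta$, the matrix $R=\Sigma\Sigma^\top-\hat\Sigma\hat\Sigma^\top$ satisfies
\[
|R|\le C\ve|\zeta|(1+|\eta|),\qquad|\nabla_\zeta R|\le C\ve(1+|\eta|).
\]
Also $D^2w=\ve^{-1}\nabla_\zeta Dw$. We integrate by parts in $\zeta$, as in the commutator lemma of \cite{DL}. With $e(t)=1+\E|\eta(t)|^2$, this gives
\begin{equation}\label{comm}
|\E\tr[R\,D^2w]|\le C\,\E\big[(1+|\zeta|^2)(1+|\eta|)|Dw|\big]\le C\sqrt{e\,(1+\mathcal I)} .
\end{equation}

A displacement $(v',y')$ moves the minimizer by $z'=M^{-1}(y'-Nv')$. The quadratic form of $D^2w$ at $(v',y')$ is therefore
\[
\langle v',\phi_{vv}v'+N^\top z'\rangle+\langle y',y'-z'\rangle
=\langle v',\phi_{vv}v'\rangle+|y'|^2-\langle y'-Nv',M^{-1}(y'-Nv')\rangle .
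\]
Apply this to the columns of $\hat\Sigma$, and use $M^{-1}\ge I/\tr M$. With
\[
\Xi=\eta-N\hat\varsigma,\qquad\mathcal D(t)=\E\frac{|\Xi|^2}{\tr M},
\]
we get
\begin{equation}\label{hess}
\E\tr[\hat\Sigma\hat\Sigma^\top D^2w]\le\E\tr[\hat\varsigma\hat\varsigma^\top\phi_{vv}]+e-\mathcal D .
\end{equation}

\emph{Step 3. The dissipation controls $N$.} Ellipticity gives $|N|\le\sqrt K(|\eta|+|\Xi|)$. Let $\kappa=\kappa_\Gamma+\kappa_F$ and $\mathcal K(t)=\E\,\kappa(t,\hat V(t))^2$. We have $\tr M=m+\Delta_z\phi$, and $\kappa$ does not depend on $z$. Integration by parts in $z$ against the density $e^\phi$ gives
\[
\E[\kappa^2\tr M]=\E[\kappa^2(m-|\phi_z|^2)]\le m\mathcal K .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{kN}
\E\big[\kappa(|N|+|\phi_v|)\big]\le C\sqrt{\mathcal K\,(e+\mathcal I+\mathcal D)} .
\end{equation}
Next let $\mathcal P=\E[|N||\phi_v|]$, which is finite. The same integration by parts gives
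\[
\E[|\phi_v|^2\tr M]=m\mathcal I-\E[|\phi_v|^2|\phi_z|^2]-2\E\langle\phi_z,N\phi_v\rangle\le m\mathcal I+2\sqrt m\,\mathcal P .
\]
Hence $\mathcal P\le\sqrt{Ke\mathcal I}+\sqrt{K\mathcal D(m\mathcal I+2\sqrt m\,\mathcal P)}$. Young's inequality yields
\begin{equation}\label{P}
\mathcal P\le C_0(e+\mathcal I+\mathcal D),\qquad C_0=C_0(K,m).
\end{equation}

\emph{Step 4. Integration by parts in $v$.} For fixed $(t,z)$, the map $v\mapsto(\varsigma\varsigma^\top)(t,S)$ is Lipschitz, and its derivative is bounded by $2K\ell|N|$. Therefore
\begin{equation}\label{vv}
\E\tr[\hat\varsigma\hat\varsigma^\top\phi_{vv}]\le-K^{-1}\mathcal I+C_1\ell\,\mathcal P ,
\end{equation}
with $C_1$ depending only on $K$ and the dimensions. We fix $\ell\le1$ so that $C_0C_1\ell\le1/(2K)$.

The map $v\mapsto F(t,v,S)$ is also Lipschitz. Its divergence differs almost everywhere from $(\dv_vF)(t,v,S)$ by at most $C\kappa|N|$. Likewise, the divergence of $v\mapsto\Gamma(t,v,S)^\top\phi_z$ differs from $\langle(\dv_v\Gamma)(t,v,S),\phi_z\rangle$ by at most $C\kappa|N|$. Integrate by parts and use (\ref{kN}):
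\begin{equation}\label{test}
|\E(\dv_vF)(t,\hat V,\hat Y)|+|\E\langle(\dv_v\Gamma)(t,\hat V,\hat Y),\phi_z\rangle|\le C\sqrt{\mathcal K\,(e+\mathcal I+\mathcal D)} .
\end{equation}

\emph{Step 5. Conclusion.} Let $o_\ve(t)=\E|(\dv_v\Gamma)(t,V,Y)-(\dv_v\Gamma)(t,\hat V,\hat Y)|$. Since $\Gamma$ is regular, $\int o_\ve\,dt\le1$ for small $\ve$. Combining (\ref{dH})--(\ref{test}) with Young's inequality gives
\begin{equation}\label{ode}
\mathcal H'+\frac1{8K}(\mathcal I+\mathcal D)\le C\big(e+\E|\beta|+\mathcal K+o_\ve\big).
\end{equation}
Apply Lemma \ref{krylov} for each value of $\zeta$. Since $\frac1{k+1}=\frac2\nu+\frac2\nu$, H\"older's inequality gives
\begin{equation}\label{Kw}
\int_0^{t_1}t^{-1/\nu}\mathcal K\,dt\le C\|t^{-1/\nu}\|_{L^{\nu/2}(0,t_1)}\|\kappa\|_\nu^2\le C\,t_1^{1/\nu}.
\end{equation}
In particular, the integral of the right side of (\ref{ode}) is at most $C$. By (\ref{logsob}),
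\[
\mathcal H(t)\le\frac{t\,\mathcal I(t)}{16K}+C\log\frac2t .
\]
For fixed $\ve$, both $\mathcal H$ and $\mathcal I$ are bounded. Multiply (\ref{ode}) by $t^{1/\nu}$ and integrate, using $\mathcal H\ge0$:
\[
\frac1{8K}\int_0^{t_1}t^{1/\nu}(\mathcal I+\mathcal D)\,dt\le C+\int_0^{t_1}t^{1/\nu-1}\mathcal H\,dt\le C+\frac1{16K}\int_0^{t_1}t^{1/\nu}\mathcal I\,dt .
\]
Thus $\int_0^{t_1}t^{1/\nu}(e+\mathcal I+\mathcal D)\,dt\le C$. By (\ref{test}), (\ref{Kw}) and the Cauchy--Schwarz inequality,
\[
\int_0^{t_1}|\E(\dv_vF)(t,\hat V,\hat Y)|\,dt\le C\,t_1^{1/(2\nu)} .
\]
Letting $\ve\to0$ completes the proof.
\end{proof}

\begin{lemma}\label{exit}
Let $r=\ell/K$. Assume \textbf{(A)}, let $\Gamma$ be regular with $[\Gamma]\le K$, and let (\ref{small}) hold with $\delta\le1$. If $t_1\le1$ and $r^2t_1\le t_0$, then for every stopping time $s\le T$,
\[
\PP\Big(\sup_{s\le t\le(s+r^2t_1)\wedge T}|Y(t)-Y(s)|>r\ \Big|\ \F_s\Big)\le C_2\big(\delta+t_1^{1/(2\nu)}\big),
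\]
where $C_2$ depends only on $K$ and the dimensions.
\end{lemma}

\begin{proof}
It suffices to treat deterministic $s$. The general case follows by discrete approximation from above and Fatou's lemma. By shortening $t_1$, we may assume $s+r^2t_1\le T$. Every event in $\F_s$ is a countable disjoint union of events $A\in\F_s$ on which $(V(s),Y(s))$ lies within $r/16$ of a fixed point $(v_0,y_0)$. We work under $\PP(\cdot\mid A)$.

Replace $(V,Y)$ by $r^{-1}\big((V,Y)(s+r^2t)-(v_0,y_0)\big)$, and keep the same letters. The new pair satisfies (\ref{VY}) with the rescaled Brownian motion. Now $\varsigma$ is $\ell$-Lipschitz, $[\Gamma]\le C$, $|V(0)|,|Y(0)|\le1/16$, and
\[
\E\int_0^{t_1}(|\beta|+|\eta|^2)\,dt\le r^{-2}\delta .
\]
Let $\tau_*$ be the first time at which $|V|$ or $|Y|$ equals $1/8$, and put $\tau=\tau_*\wedge t_1$. It is enough to bound $\PP(\tau_*\le t_1)$.

Let $\vartheta\ge0$ be a smooth radial function, equal to $0$ on $B_{1/16}$ and to $1$ outside $B_{1/8}$. It\^o's formula for $\vartheta(V)+\vartheta(Y)$ gives
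\begin{equation}\label{itoexit}
\PP(\tau_*\le t_1)\le C(t_1+\delta)+\E\int_0^\tau\dv_v\big(\Gamma^\top\nabla\vartheta(y)\big)(t,V,Y)\,dt .
\end{equation}

We now make the data periodic. Let $\chi$ be a smooth radial cutoff, equal to $1$ on $B_{1/8}$ and supported in $B_{1/4}$. Let $\tilde\Gamma$ and $F$ be the periodic extensions of $\chi(v)\chi(y)\Gamma$ and $\chi(v)\chi(y)\Gamma^\top\nabla\vartheta(y)$. Put $\tilde\varsigma(t,y)=\varsigma(t,\pi(y))$, where $\pi$ is periodic, $1$-Lipschitz and equal to the identity on $[-\frac14,\frac14]^m$.

Fix $\ve>0$, and let $(\tilde V,\tilde Y)=(V,Y)$ up to time $\tau$. During $[\tau,\tau+\ve]$, move $\tilde Y$ at constant velocity to $y_*=(\frac12,0,\dots,0)$, and then keep it there. After $\tau$, let $d\tilde V=\tilde\varsigma(t,\tilde Y)\,dW$. Both $\tilde\Gamma$ and $F$ vanish at $y=y_*$. Thus $(\tilde V,\tilde Y)$ satisfies (\ref{VY}) with the periodic data. On $[\tau,\tau+\ve]$ the new $\beta$ is the velocity minus $\dv_v\tilde\Gamma$, and afterwards it is zero. The contribution of this interval to $\int|\beta|\,dt$ is at most $2$ if $\ve$ is small.

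Lemma \ref{torus} now applies, with $L$ depending only on $K$ and the dimensions. As $\ve\to0$, the quantity $\E\int_0^{t_1}(\dv_vF)(t,\tilde V,\tilde Y)\,dt$ tends to the last term of (\ref{itoexit}). That term is therefore at most $Ct_1^{1/(2\nu)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\tau_0=0$. Let $\tau_{j+1}$ be the first time after $\tau_j$ at which $|Y-Y(\tau_j)|=2r$, with $\tau_{j+1}=\infty$ if there is no such time in $[0,T]$. Choose first $\delta$, then $t_1$, and then $a>0$, so that
\[
C_2\big(\delta+t_1^{1/(2\nu)}\big)+e^{-ar^2t_1}\le\tfrac12e^{-2r\lambda}.
\]
By Lemma \ref{exit}, $\E[e^{-a(\tau_{j+1}-\tau_j)}\mid\F_{\tau_j}]\le\frac12e^{-2r\lambda}$ on $\{\tau_j\le T\}$. Hence $\PP(\tau_j\le T)\le e^{aT}2^{-j}e^{-2r\lambda j}$. It follows that
\[
\E\exp\Big(\lambda\sup_{t\le T}|Y(t)-Y(0)|\Big)\le\sum_{j\ge0}e^{2r\lambda(j+1)}\PP(\tau_j\le T)\le2e^{2r\lambda+aT}.\qedhere
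\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{lin}]
The matrix $\Lambda$ is invertible. Following Khasminskii \cite{Kh}, write a column of $\Lambda$ as $e^{\varrho}\varpi$ with $|\varpi|=1$. By It\^o's formula, the drifts of $\varrho$ and $\varpi$ are
\[
\sum_i\partial_{v_i}\langle\varpi,B^i\varpi\rangle\qquad\text{and}\qquad\sum_i\partial_{v_i}\big(B^i\varpi-\langle\varpi,B^i\varpi\rangle\varpi\big),
\]
up to terms bounded by $C(|A^0|+\sum_{j\ge1}|A^j|^2)$. Their diffusion coefficients are bounded by $C\sum_{j\ge1}|A^j|$. Multiply the polynomials in $\varpi$ by a cutoff equal to $1$ near the unit sphere. Then $V$ and the enlarged process $(Y,\varpi,\varrho)$ satisfy the hypotheses of Theorem \ref{main}, which bounds $\E\sup e^{p\varrho}$.

The matrix $(\Lambda^{-1})^\top$ solves (\ref{Lambda}) with coefficients $-(B^i)^\top$, $(-A^0+\sum_{j\ge1}A^jA^j)^\top$ and $-(A^j)^\top$. The same argument applies to it.
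\end{proof}

\section{Proofs of Theorems \ref{grad} and \ref{smp}}\label{s6}

Adding a coordinate $x^0$ with drift $f$ and no noise preserves \textbf{(H1)} and \textbf{(H2)}, with a larger $K$. The terminal cost becomes $h(x)+x^0$, and the field becomes $\bar\theta(t,x)+x^0$. In the estimates we may therefore take $f=0$. The fields $\bar g^i$ are covered by the choice $h=x_i$.

Let $b_0^\ve$ be the mollification of $b_0$ in the variable $v$ only, and let $b^\ve$ be the corresponding drift. It is Lipschitz in $x$. We write $y=(x,\xi)$ and
\[
B^{i,\ve}(t,v,y)=b_0^\ve(t,v,y)\,\nabla\Phi^i(x)^\top .
\]
These functions are regular, and $[B^{i,\ve}]\le C$ uniformly in $\ve$.

\begin{lemma}\label{stab}
Assume \textbf{(H1)}. For a progressively measurable $r$ with $|r|\le4K$, let $X[x,r]$ solve
\[
dX=\{b^\ve(s,X,\bar u(s))+r(s)\}\,ds+\sigma(s,X)\,dW,\qquad X(t)=x .
\]
Then for $p\ge2$, with $C$ independent of $\ve$ and $\bar u$,
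\[
\E_t\sup_s|X[x,r]-X[x',0]|^p\le C|x-x'|^p+C\Big(\E_t\Big(\int_t^T|r|\,ds\Big)^{2p}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
It suffices to prove the unconditional inequality under $\PP(\cdot\mid A)$ for every $A\in\F_t$ of positive probability. Put $X_\lambda=X[x'+\lambda(x-x'),\lambda r]$ for $0\le\lambda\le1$. For fixed $\ve$, this curve is Lipschitz in every $L^p(\Omega;C([t,T]))$.

Fix $\lambda$, and let $V=\Phi(X_\lambda)$ and $Y=(X_\lambda,\xi)$. This pair satisfies (\ref{VY}) and \textbf{(A)} with $\Gamma=0$ and bounded coefficients. Expand $b_0^\ve$ to first order in $v$, and use the Lipschitz bounds for all other differences. Then $\Delta=(X_{\lambda'}-X_\lambda)/(\lambda'-\lambda)$ satisfies
\[
d\Delta=\Big\{\Big(\sum_i\partial_{v_i}B^{i,\ve}(s,V,Y)+A^0\Big)\Delta+r+r'\Big\}ds+\sum_jA^j\Delta\,dW_j,\qquad\Delta(t)=x-x' .
\]
Here $|A^j|\le C$ for $0\le j\le d$, and $|r'|\le C_\ve|\lambda'-\lambda||\Delta|^2$. With $\Lambda$ the fundamental matrix started at $t$,
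\[
\Delta(s)=\Lambda(s)\Big(x-x'+\int_t^s\Lambda^{-1}(r+r')\,ds'\Big).
\]
Apply Corollary \ref{lin} and H\"older's inequality, and let $\lambda'\to\lambda$. The term $r'$ disappears. The speed of the curve in $L^p(\Omega;C([t,T]))$ is thus at most $C|x-x'|+C\|\int|r|\,ds\|_{L^{2p}(\Omega)}$. Integrating in $\lambda$ gives the claim.
\end{proof}

For random variables $R^\ve_{t,x}$ we write $R^\ve\Rightarrow0$ if the following holds for every $R_0$. On the set $\{|x|+|\xi(t)|\le R_0\}$, the quantity $\E_t|R^\ve_{t,x}|$ is bounded by a deterministic number that is independent of $(t,x)$ and tends to zero. All coefficients are bounded. On that set, therefore, the conditional probability that $(\Phi(X),X,\xi)$ leaves $B_R$ is at most $C(R_0)/R$, for each state process $X$ used below.

\begin{proof}[Proof of Theorem \ref{grad}]
\emph{Step 1. Proof of (i).} Let $X^\ve$ be the solution from $(t,x)$ with drift $b^\ve$. The map $(s,v)\mapsto b_0(s,v,\cdot)$ is bounded and measurable with values in the separable space $C(\bar B_R)$. Hence $\sup_{|y|\le R}|b_0^\ve-b_0|\to0$ in $L^\nu_{\rm loc}(ds\,dv)$. By Lemma \ref{krylov} and the exit bound,
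\begin{equation}\label{moll}
\int_t^T|b_0^\ve-b_0|(s,\Phi(X),X,\xi)\,ds\Rightarrow0 .
\end{equation}
This is uniform over all It\^o processes $X$ that start at $(t,x)$, have diffusion $\sigma(s,X)$, and have drift bounded by a fixed constant.

We have $X^{\ve'}=X[x,r]$, with $r=b_0^{\ve'}-b_0^\ve$ evaluated along $X^{\ve'}$. By Lemma \ref{stab} and (\ref{moll}), there is a process $X$ with $\sup_s|X^\ve-X|^p\Rightarrow0$. It has bounded drift and diffusion $\sigma(s,X)$. To identify the drift, write
\[
|b^\ve(X^\ve)-b(X)|\le|b^\ve-b^{\ve'}|(X^\ve)+|b^{\ve'}(X^\ve)-b^{\ve'}(X)|+|b^{\ve'}-b|(X).
\]
Integrate, let $\ve\to0$, and then let $\ve'\to0$, using (\ref{moll}). Thus $X$ solves the state equation.

Any solution equals $X[x,r]$, with $r=b_0-b_0^\ve$ evaluated along it. It is therefore the limit of $X^\ve$, which proves uniqueness. The Lipschitz bounds follow from Lemma \ref{stab} with $r=0$. Similarly, if two controls differ only on a time interval of length $\delta$, then their states satisfy
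\begin{equation}\label{spike}
\E\sup_s|X-X'|^2\le C\delta^2 .
\end{equation}
The process $\bar\theta(\cdot,x)$ is adapted and continuous in $L^2$. We choose progressively measurable versions for rational $x$ and extend them by Lipschitz continuity.

\emph{Step 2. Differentiability.} Assume \textbf{(H2)}. Let $\Lambda^{\ve,\delta}$ solve
\[
d\Lambda=b_x^\delta(s,X^\ve,\bar u)\Lambda\,ds+\sum_j\sigma_x^j(s,X^\ve)\Lambda\,dW_j,\qquad\Lambda(t)=I .
\]
By Corollary \ref{lin}, its conditional moments are bounded uniformly in $\ve$ and $\delta$.

For fixed $\delta$, the coefficient $b_x^\delta$ is bounded. On bounded sets of $(x,\xi)$, it has a deterministic modulus of continuity in $x$ for each $s$. The classical stability and differentiability estimates then give two facts. First, $\Lambda^{\ve,\delta}(T)-\Lambda^{\ve',\delta}(T)\Rightarrow0$ as $\ve,\ve'\to0$. Second, $\theta^\ve(t,x)=\E_th(X^\ve(T))$ is $C^1$ in $x$, with
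\begin{equation}\label{gradeps}
\theta_x^\ve(t,x)=\E_t\big[\Lambda^{\ve,\ve}(T)^\top h_x(X^\ve(T))\big].
\end{equation}
On $\{|x|+|\xi(t)|\le R_0\}$, this gradient has a deterministic modulus of continuity that is independent of $t$.

We claim that $\Lambda^{\ve,\ve}(T)-\Lambda^{\ve,\delta}(T)\Rightarrow0$ as $\ve,\delta\to0$. Let $\chi(v,y)$ be a smooth cutoff equal to $1$ on $B_R$, and put $c=\chi\,(b_0^\ve-b_0^\delta)$. The space $C^1$ of a closed ball is also separable, and $(s,v)\mapsto b_0(s,v,\cdot)$ is bounded and measurable with values in it. Hence $a:=[c]+\ve\to0$.

Define $\tilde\Lambda$ like $\Lambda^{\ve,\delta}$, with $b_0^\delta+c$ in place of $b_0^\delta$. It equals $\Lambda^{\ve,\ve}$ until $(V,Y)=(\Phi(X^\ve),X^\ve,\xi)$ leaves $B_R$. The pair
\[
\big(\Lambda^{\ve,\delta},\ a^{-1}(\tilde\Lambda-\Lambda^{\ve,\delta})\big)
\]
solves a block triangular system of the form (\ref{Lambda}). In it, $[B^i]\le C$, $|A^j|\le C$ for $j\ge1$, and $|A^0|\le C(1+a^{-1}\kappa_c(s,V))$. By Lemma \ref{krylov} and H\"older's inequality, the conditional expectation of the integral of $|A^0|$ over an interval of length $t_0\le1$ is at most $Ct_0^{3/\nu}$. Corollary \ref{lin} therefore applies with uniform constants. On $\{|x|+|\xi(t)|\le R_0\}$ we obtain
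\[
\E_t|\Lambda^{\ve,\ve}(T)-\Lambda^{\ve,\delta}(T)|\le Ca+C(R_0)R^{-1/2}.
\]
This proves the claim.

The claim and the first fact give $\Lambda^{\ve,\ve}(T)-\Lambda^{\ve',\ve'}(T)\Rightarrow0$. By (\ref{gradeps}), $\theta_x^\ve$ converges uniformly on $\{|x|+|\xi(t)|\le R_0\}$. Thus $\bar\theta(t,\cdot)$ is $C^1$. On each such set, $\bar\theta_x$ has a deterministic modulus of continuity that is independent of $t$.

\emph{Step 3. The BSPDE.} We restore $f$. For fixed $\ve$, mollify $b^\ve,f^\ve,\sigma,h$ in $x$, and truncate $h$. By classical stability, the Feynman--Kac fields converge to $\theta^\ve$, together with their gradients. A diagonal choice gives classical solutions $(\theta^l,\psi^l)$ such that $\theta^l\to\bar\theta$ and $\theta_x^l\to\bar\theta_x$ in $L^2(\Omega\times(0,T)\times B_R)$ for every $R$. The first convergence also holds at each fixed time, and the $\theta^l$ are locally bounded, uniformly in $l$.

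The coefficients converge boundedly and locally in measure. For $b_0$ and $f_0$ this uses that $\Phi$ is a submersion, which follows from \textbf{(H1)}(d). The derivatives of the mollified $\sigma$ converge uniformly.

For $\chi\in C_c^\infty(B_R)$, apply It\^o's formula to $\int\chi^2(\theta^l)^2dx$. Integrate by parts once in the terms containing $\theta^l_{xx}$ and $\psi^l_x$. Young's inequality gives
\[
\E\int_0^T\!\!\int\chi^2|\psi^l|^2\,dx\,dt\le C_\chi\Big(1+\E\int_0^T\!\!\int_{B_R}|\theta_x^l|^2\,dx\,dt\Big).
\]
A subsequence of $\psi^l$ therefore converges weakly to an adapted $\bar\psi$. We can now pass to the limit in (\ref{weak}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{smp}]
Let $u$ be any control, with state $X$. Put $\delta b(t,x)=b_1(t,x,u(t))-b_1(t,x,\bar u(t))$, and define $\delta f$ similarly. We first extend the increment formula of \cite[Lemma 5.1]{AA}. When $f=0$, it reads
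\begin{equation}\label{incr}
\E h(X(T))-\E h(\bar X(T))=\E\int_0^T\langle\bar\theta_x,\delta b\rangle(t,X(t))\,dt .
\end{equation}

Suppose first that the drift is $b^\ve$, and put $\varphi(s)=\E\,\theta^\ve(s,X(s))$. For $s'<s$, let $X'$ start from $X(s')$ at time $s'$ and use the control $\bar u$. The flow property gives $\varphi(s')=\E\,\theta^\ve(s,X'(s))$. Moreover,
\[
X(s)-X'(s)=\int_{s'}^s\delta b(t,X(t))\,dt+O(|s-s'|^{3/2})\qquad\text{in }L^2(\Omega).
\]
Thus $\varphi$ is Lipschitz. At each Lebesgue point of $t\mapsto\delta b(t,X(t))\in L^2(\Omega)$, its left derivative is $\E\langle\theta_x^\ve,\delta b\rangle(s,X(s))$. This proves (\ref{incr}) for $b^\ve$. Steps 1 and 2 above let us pass to the limit. For general $f$, the extra coordinate adds $\delta f$ to the integrand and the running costs to the left side.

Now let $u^{s}$ equal $u$ on $[\tau,\tau+s)$ and $\bar u$ elsewhere. Apply (\ref{incr}) to $u^s$, once for the cost and once for each coordinate $x_i$. Use (\ref{spike}), the boundedness and moduli of continuity of $\bar\theta_x$ and $\bar g_x^i$, and the differentiability of $G$. This gives
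\[
0\le\mathbf J(u^{s})-\mathbf J(\bar u)=\int_\tau^{\tau+s}\E\,H(t,u(t))\,dt+o(s),
\]
where $H(t,u)$ is the left side of (\ref{min}). Hence $\E H(t,u(t))\ge0$ for almost every $t$.

For $u_0$ in a countable dense subset of $U$, take $u(t)=u_0$ where $H(t,u_0)<0$, and $u(t)=\bar u(t)$ elsewhere. Then $H(t,u_0)\ge0$ almost everywhere. Continuity in $u$ gives (\ref{min}). The formula for $\mathbf J(\bar u)$ is (\ref{fk}) at $t=0$.
\end{proof}

\subsection{Examples}

\emph{Dry friction in a random environment.} Let $U=\{-1,0,1\}$ and
\[
dX_1=\tanh(X_2)\,dt,\qquad dX_2=\{u-\mu(X_1,\xi)\operatorname{sgn}X_2\}\,dt+\varsigma(X_1,X_2,\xi)\,dW,
\]
with running cost $\mathbf 1_{\{|X_2|>1\}}+u^2$ and no terminal cost. Suppose that $\mu$ and $\varsigma$ are bounded, with bounded and uniformly continuous first derivatives, and that $|\varsigma|$ is bounded below by a positive constant. Theorem \ref{smp} applies with $\Phi(x)=x_2$. The bounded coefficients of $\xi$ may be arbitrary measurable functionals of the past of $W$.

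\emph{The Lipschitz condition is sharp.} Let $n=k=d=1$, $\Phi(x)=x$, $\sigma=1$, $\xi=W$ and $x_0=0$. Take $b_1=0$ and $b_0=|v-\xi|^\gamma\wedge1$, with $0<\gamma<1$. Then $X-W$ solves Peano's equation, and uniqueness fails. This example is well known \cite{FGP,Zh}.

\emph{Assumption \textbf{(H1)} does not give differentiability.} In the same setting, take $b=h=f_1=0$ and $f_0=|v-\xi|\wedge1$. Then $\bar\theta=(T-t)(|x-W(t)|\wedge1)$, which has a corner at $\bar X(t)$.

\section{A class of forward-backward stochastic partial differential equations}\label{s7}

The system of \cite[Section 7]{AA} has deterministic coefficients and reads
\begin{equation}\label{fbspde}
\left\{\begin{aligned}
dX&=\bar b(t,X,P(t))\,dt+\bar\sigma(t,X)\,dW,\qquad X(0)=x_0,\\
dp&=-\Big\{\langle p_x,\bar b(t,x,P(t))\rangle+\tfrac12\tr[\bar\sigma\bar\sigma^\top p_{xx}]+\tr[q_x\bar\sigma]+\bar f(t,x,P(t))\Big\}dt+q^\top dW,\\
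p(T,x)&=\bar F(x),\qquad P(t)=p_x(t,X(t)).
\end{aligned}\right.
\end{equation}
It is reduced there to an equation for $\theta(t,x,x')$, where $p(t,x)=\theta(t,x,X(t))$. The diffusion matrix of that equation is assumed to be invertible on $\R^{2n}$. At $x=x'$, however, all four of its blocks equal $\frac12\bar\sigma\bar\sigma^\top$, so it annihilates every vector $(z,-z)$. The well-posedness theorem \cite[Theorem 7.3]{AA} thus covers no equation. We use the usual ellipticity condition instead.

\begin{enumerate}
\item[\textbf{(H3)}] The functions $\bar b(t,x,y)$, $\bar f(t,x,y)$ and $\bar\sigma(t,x)$ are bounded and Borel. Their first derivatives in $(x,y)$ are bounded and uniformly continuous in $(x,y)$, uniformly in $t$. Moreover $\bar\sigma\bar\sigma^\top\ge K^{-1}I_n$ and $\bar F\in C_b^3(\R^n)$.
\end{enumerate}

\begin{definition}
A \emph{solution} of (\ref{fbspde}) is a triple $(X,P,p)$ with the following properties. The process $P$ is progressively measurable, and $X$ solves the forward equation. The field $p$ is the Feynman--Kac solution of the linear BSPDE with $P$ frozen. Finally, $P(t)=p_x(t,X(t))$ for almost every $(t,\omega)$.
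\end{definition}

By the It\^o--Wentzell formula, this includes every classical solution in the sense of \cite{AA} for which $p$ is bounded.

\begin{theorem}\label{fb}
\begin{enumerate}
\item[(i)] Under \textbf{(H3)}, system (\ref{fbspde}) has a solution on any time interval. It has the form $p(t,x)=\theta(t,x,X(t))$ with $\theta$ deterministic.
\item[(ii)] If in addition $\bar b_y$ and $\bar f_y$ are Lipschitz in $y$, uniformly in $(t,x)$, then the solution is unique.
\item[(iii)] For every $\gamma\in(0,1)$, there are data with $n=d=1$ that satisfy \textbf{(H3)}, have $\gamma$-H\"older first derivatives, and admit two solutions.
\end{enumerate}
\end{theorem}

No mixed derivative is assumed in (ii). For instance, $\bar f=\sum_jj^{-2}4^{-j}\sin(4^jx)\sin(2^jy)$ is allowed, although $\bar f_x$ is not H\"older continuous in $y$.

\subsection{Reduction and existence}

Put $\mathbb H(t,x,y)=\langle\bar b(t,x,y),y\rangle+\bar f(t,x,y)$. For frozen $P$, differentiate the Feynman--Kac formula. This shows that $p_x$ is bounded by a constant independent of $P$, and that $p_x(t,X(t))$ solves the linear adjoint equation. Solutions of (\ref{fbspde}) therefore correspond exactly to solutions of the forward equation coupled with
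\begin{equation}\label{bsde}
dP=-\Big\{\mathbb H_x(t,X,P)+\sum_j(\bar\sigma_x^j)^\top Q^j\Big\}dt+\sum_jQ^jdW_j,\qquad P(T)=\bar F_x(X(T)),
\end{equation}
where $P$ is bounded and $Q$ is square integrable. As in \cite{MPY}, consider the system
\begin{equation}\label{pde}
\mathbf y_t+\tfrac12\sum_{i,l}(\bar\sigma\bar\sigma^\top)_{il}\mathbf y_{x_ix_l}+\mathbf y_x\bar b(t,x,\mathbf y)+\sum_j(\bar\sigma_x^j)^\top\mathbf y_x\bar\sigma^j+\mathbb H_x(t,x,\mathbf y)=0,\qquad\mathbf y(T)=\bar F_x .
\end{equation}

\begin{proof}[Proof of Theorem \ref{fb}(i)]
Freeze a bounded continuous function in the last argument of $\bar b,\bar b_x,\bar f_x$. Then (\ref{pde}) becomes a linear system with scalar principal part. Its lower order coefficients have bounds that do not depend on the frozen function.

Apply the $L^r$ theory \cite[Chapter 5]{Kr2}, with $r>n+2$ and the weights $(1+|x-a|^2)^{-n}$. It gives a unique solution whose $W^{1,2}_r$ norms on $(0,T)\times B_1(a)$ are bounded, uniformly in $a$ and in the frozen function. In particular, these solutions and their gradients are uniformly bounded and equicontinuous. By weak compactness and uniqueness, the solution map is continuous for locally uniform convergence. The Schauder--Tychonoff theorem gives a solution $\mathbf y$ of (\ref{pde}).

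Solve the forward equation with the Lipschitz drift $\bar b(t,x,\mathbf y(t,x))$. By the It\^o--Krylov formula \cite[Section 2.10]{Kr1}, $P=\mathbf y(t,X)$ and $Q=\mathbf y_x\bar\sigma$ satisfy (\ref{bsde}). The Markov property gives the form of $p$.
\end{proof}

\subsection{Uniqueness and its failure}

\begin{proof}[Proof of Theorem \ref{fb}(ii)]
Let $(X,P,Q)$ be any solution, and let $\mathbf y$ be as above. Put
\[
P'=\mathbf y(t,X),\qquad\Delta=P-P',\qquad Z=Q-(\mathbf y_x\bar\sigma)(t,X).
\]
By the It\^o--Krylov formula,
\begin{equation}\label{Delta}
d\Delta=-\Big\{\mathbb H_x(t,X,P)-\mathbb H_x(t,X,P')+(A^0)^\top\Delta+\sum_j(\bar\sigma_x^j)^\top Z^j\Big\}dt+\sum_jZ^jdW_j .
\end{equation}
Here $A^0$ is a bounded matrix with $(A^0)^\top\Delta=\mathbf y_x\{\bar b(t,X,P)-\bar b(t,X,P')\}$.

Suppose that $\Delta(T_1)=0$, which is true for $T_1=T$. We show that $\Delta=0$ on $[(T_1-t_0)^+,T_1]$, for some $t_0>0$ that depends only on the data. The process $\Delta$ is bounded, and its drift is bounded by $C(1+|Z|)$. It\^o's formula for $|\Delta|^2$ therefore gives
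\begin{equation}\label{Zs}
\E_s\int_s^{T_1}|Z|^2\,dt\le C(T_1-s).
\end{equation}

Multiply $\mathbb H$ by a smooth cutoff in $y$, equal to $1$ on a ball that contains all values of $P$ and $P'$. Mollify the product in $x$, and call the result $\mathbb H^\ve$. Put
\[
c^\ve(t,x,y,y')=\int_0^1\mathbb H_y^\ve(t,x,y'+\lambda(y-y'))\,d\lambda .
\]
This function is regular, with $x$ in the role of $v$. By the hypothesis of (ii), $[c^\ve]\le C$ uniformly in $\ve$. We have
\[
\mathbb H_x(t,X,P)-\mathbb H_x(t,X,P')=c_x^\ve(t,X,P,P')^\top\Delta+r^\ve .
\]
The error $r^\ve$ is uniformly bounded. It tends to zero because $\mathbb H_x$ is continuous.

Fix $t\in[(T_1-t_0)^+,T_1]$, and solve
\[
d\Lambda=\{c_x^\ve(s,X,P,P')+A^0\}\Lambda\,ds+\sum_j\bar\sigma_x^j\Lambda\,dW_j,\qquad\Lambda(t)=I .
\]
This is (\ref{Lambda}) with $V=X$, $Y=(X,P,P')$ and $B^i=c^\ve\mathbf e_i^\top$, where $\mathbf e_i$ is the $i$-th basis vector. The drift and the diffusion coefficient of $Y$ are bounded by $C(1+|Z|)$. By (\ref{Zs}), the smallness condition of Corollary \ref{lin} holds for second moments if $t_0$ is small. Hence $\E\sup_{[t,T_1]}|\Lambda|^2\le C$, uniformly in $\ve$.

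Apply It\^o's formula to $\Lambda^\top\Delta$. By (\ref{Delta}),
\[
\Delta(t)=\E_t\int_t^{T_1}\Lambda^\top r^\ve\,ds .
\]
The right side tends to zero in $L^1$, so $\Delta(t)=0$. After finitely many steps, $P=\mathbf y(t,X)$ on $[0,T]$. Then $X$ solves the Lipschitz equation used in (i). This determines $X$, $P$ and $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fb}(iii)]
Take $\bar b=0$, $\bar\sigma=1$ and $x_0=0$. Let $\bar F\in C_c^\infty(\R)$ equal $x^2/2$ on $[-1,1]$. Let $\chi'$ be compactly supported and $\gamma$-H\"older, with $\chi'(w)=(w^+)^\gamma$ for $w\le1$, and let $\chi$ be a primitive. Put
\[
\bar f(x,y)=-\tfrac12\bar F''(x)-\chi(y-\bar F'(x)).
\]
These data satisfy \textbf{(H3)} and have $\gamma$-H\"older first derivatives. With $\mathbf y=\bar F'+w$, equation (\ref{pde}) becomes
\begin{equation}\label{w}
w_t+\tfrac12w_{xx}+\bar F''(x)\chi'(w)=0,\qquad w(T)=0 .
\end{equation}
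One solution is $w=0$.

For a second one, let $\underline w=c\,[(T-t)(1-x^2)^+]^{2/(1-\gamma)}$ with $c>0$. This function is $C^{1,2}$, and $|\underline w_t|+|\underline w_{xx}|\le Cc^{1-\gamma}\underline w^\gamma$. For small $c$, therefore,
\[
\underline w_t+\tfrac12\underline w_{xx}+\bar F''\chi'(\underline w)\ge0 .
\]
The fixed point argument of (i) gives a bounded solution $w$, with bounded gradient, of (\ref{w}) with $\chi'(w\vee\underline w)$ in place of $\chi'(w)$. On $\{w<\underline w\}$ we have $(\partial_t+\frac12\partial_{xx})(\underline w-w)\ge0$. The maximum principle gives $w\ge\underline w$, so $w$ solves (\ref{w}) and $w(0,0)>0$. The two solutions of (\ref{w}) yield two solutions of (\ref{fbspde}) with different values of $p_x(0,0)$.
\end{proof}

\end{document}
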